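\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\aest}{\mathbf{A}}
\newcommand{\best}{\mathbf{B}}
\newcommand{\algB}{\mathcal{B}}
\newcommand{\var}{\mathcal{V}}
\newcommand{\fam}{\mathcal{W}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\cover}{\widetilde G}

\begin{document}

\title{CD has bounded width on domains of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every algebra with J\'onsson terms, finite or infinite, has bounded width. More precisely, if relations of arity at most $k$, where $k\geq3$, are invariant under a J\'onsson sequence of any length, then every finite instance that admits a $(2,k)$-strategy has a solution. Neither local finiteness nor $\omega$-categoricity is assumed. This removes the finiteness hypothesis from the theorem of Carvalho, Dalmau, Markovi\'c and Mar\'oti \cite{CDMM} on CD(4), and from its extension to all congruence distributive varieties by Barto and Kozik \cite{BKcd}.
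\end{abstract}

\maketitle

\section{Introduction}

The constraint satisfaction problem of a relational structure $\best$ asks whether a given finite structure $\aest$ maps homomorphically to $\best$. A necessary condition is that $\aest$ carries a strategy, that is, a coherent family of homomorphisms defined on its small subsets. When this condition is also sufficient, $\best$ is said to have bounded width. The notion goes back to Feder and Vardi \cite{FV}, and much of its study has been devoted to finding the identities which guarantee it when they hold for operations preserving $\best$.

For finite structures the answer is known. Kiss and Valeriote \cite{KV} proved that finite algebras in CD(3) have bounded width, and Carvalho, Dalmau, Markovi\'c and Mar\'oti \cite{CDMM} did the same for CD(4). Barto and Kozik first treated J\'onsson sequences of any length \cite{BKcd}. They then proved the conjecture of Larose and Z\'adori \cite{LZ} that congruence meet-semidistributivity suffices \cite{BK}, a result obtained independently by Bulatov \cite{Bulatov}. Barto \cite{Bcollapse} showed that relational width $(2,3)$ is always enough, and Kozik \cite{Kozik} weakened the required consistency further. These proofs rest on minimal subalgebras and on induction on the size of the domain.

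For infinite structures meet-semidistributivity is no longer sufficient: even a semilattice operation does not give bounded width \cite{BKara}. A near-unanimity term does, on any domain. This goes back to Bergman \cite{Bergman}, and was refined by Barto, Kozik, Tan and Valeriote \cite{BKTV}; in both results the required consistency grows with the arity of the term. The other algebraic conditions that we know of concern $\omega$-categorical structures. They involve quasi near-unanimity operations \cite{BD} or canonical polymorphisms \cite{MNPW}. Closest to our subject, Wrona \cite{Wrona} and Nagy, Pinsker and Wrona \cite{NPW} derived bounded width from non-idempotent versions of the J\'onsson identities, for first-order expansions of certain finitely bounded homogeneous structures.

In this paper we show that J\'onsson terms imply bounded width with no assumption on the domain or on the variety. The width does not depend on the number of terms, and for binary and ternary relations it is $(2,3)$. For finite algebras this is contained in the results above. For arbitrary algebras it is, to our knowledge, new already in CD(3) and CD(4).

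The proof has two parts. We first solve the instances that we call tame, in which connected values can be joined along every sufficiently varied sequence of constraints. Here an invariant ordering of a free group takes the place of induction on the size of the domain. Over an infinite algebra a consistent instance need not be tame, as connected values may lie arbitrarily far apart. The second part shows that such an instance can always be replaced by a tame one.

\section{Preliminaries}

\subsection{Constraint Satisfaction Problems and Bounded width}

Structures are relational and have a finite vocabulary. The input $\aest$ is always finite, while $\best$ may have any cardinality. A {\em partial homomorphism} from $\aest$ to $\best$ is a homomorphism from an induced substructure of $\aest$ to $\best$.

\begin{definition}
Let $j<k$. A {\em $(j,k)$-strategy} for $\aest$ and $\best$ is a nonempty, possibly infinite, set $H$ of partial homomorphisms with two properties. It is closed under restrictions, and whenever $I\subseteq S\subseteq A$, $|I|\leq j$ and $|S|\leq k$, each member of $H$ with domain $I$ extends to a member with domain $S$.

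The structure $\best$ has {\em width $(j,k)$} if every finite $\aest$ that admits a $(j,k)$-strategy has a homomorphism to $\best$. It has {\em bounded width} if it has width $(j,k)$ for some $j$ and $k$.
\end{definition}

For an algebra $\algB$ we write $\Inv(\algB)$ for the set of subuniverses of its finite powers. The algebra has {\em bounded width} if all structures on its universe with relations in $\Inv(\algB)$ do.

\subsection{Congruence distributive algebras}

By a theorem of J\'onsson \cite{Jonsson}, a variety is congruence distributive if and only if it has ternary terms $p_0,\dots,p_m$ such that $p_0(x,y,z)\approx x$, $p_m(x,y,z)\approx z$, $p_i(x,y,x)\approx x$ for all $i$, and
$$
p_i(x,x,y)\approx p_{i+1}(x,x,y)\ \ (i\text{ even}),\qquad p_i(x,y,y)\approx p_{i+1}(x,y,y)\ \ (i\text{ odd}).
$$
The class CD(4) corresponds to $m=4$. Kazda, Kozik, McKenzie and Moore \cite[Theorem 1.1]{KKMM} proved that every congruence distributive variety, locally finite or not, also has terms $d_1,\dots,d_n$, for some $n\geq1$, satisfying
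\begin{equation}\label{eq:dj}
\begin{aligned}
d_1(x,x,y)&\approx x, &\qquad d_i(x,y,y)&\approx d_{i+1}(x,x,y) &&(1\leq i<n),\\
d_n(x,y,y)&\approx y, & d_i(x,y,x)&\approx x &&(1\leq i\leq n).
\end{aligned}
\end{equation}
These are the only operations we need. We fix $n$ and let $\var$ be the variety with basic operations $d_1,\dots,d_n$ defined by \eqref{eq:dj}. We identify its members with their universes.

An {\em ideal} of $C\in\var$ is a subset $I$, possibly empty, such that $d_i(I,C,I)\subseteq I$ for all $i$. This is the directed form of the J\'onsson ideals of \cite{BKcd}, whose forerunners appear in \cite{KV,CDMM}. For a binary relation $R$ put $I+R=\{b:(a,b)\in R\text{ for some }a\in I\}$.

\begin{observation}\label{ob:ideal}
Singletons are ideals, and so are intersections of ideals. If $R\leq C\times C'$ is subdirect and $I$ is an ideal of $C$, then $I+R$ is an ideal of $C'$.
\end{observation}

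For the last claim, use subdirectness to complete the middle argument to a pair in $R$, and apply $d_i$.

\subsection{Systems of algebras}

Our graphs are undirected and have no loops. Parallel edges are allowed only in Lemma~\ref{le:mixing} and its application.

\begin{definition}
A {\em system} $Z$ over a graph $G$ consists of a nonempty algebra $Z_x\in\var$ for every vertex $x$, and a subdirect subalgebra $R_e\leq Z_x\times Z_y$ for every edge $e$ from $x$ to $y$. Traversing $e$ backwards gives the inverse relation. A {\em solution} is a choice of elements $f(x)\in Z_x$ such that $(f(x),f(y))\in R_e$ for every edge $e$ from $x$ to $y$.
\end{definition}

Let $p$ be a walk with successive vertices $x_0,\dots,x_m$, where $m\geq0$. We write $V(p)$ for its set of vertices. A {\em lift} of $p$ is a sequence of elements $u_j\in Z_{x_j}$ in which consecutive terms satisfy the relation of the corresponding edge. Different visits to a vertex may receive different values. The pairs $(u_0,u_m)$ arising from lifts form a subdirect subalgebra $R_p\leq Z_{x_0}\times Z_{x_m}$. We call $R_p$ {\em full} if it is the whole product.

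We shall use two consequences of subdirectness without comment. If $R_q$ is full for a subwalk $q$ of $p$, then $R_p$ is full. Over a tree, every solution on a subtree extends to the whole tree.

A finite connected graph $G$ has a universal cover $\cover$, which is a locally finite tree. Its group of covering transformations is a free group, and acts freely and transitively on the vertices above each vertex of $G$. A system over $G$ induces a system over $\cover$, which we denote by the same letter.

A system over a finite graph is a many-sorted structure in a finite language. All our ultrapowers are taken modulo a nonprincipal ultrafilter on $\mathbb N$. Such an ultrapower satisfies the same first-order sentences as the original structure. It is also {\em $\aleph_1$-saturated}, so a countable set of formulas with parameters, in countably many variables, can be satisfied in it whenever each finite subset can (see \cite[Sections 4.1 and 6.1]{CK}). In particular, a system over a finite graph has a solution if its ultrapower has one.

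\section{Main Theorem}

\begin{theorem}\label{the:main}
Every algebra $\algB$ with J\'onsson terms, of any cardinality, has bounded width. More precisely, if $k\geq3$, then every structure $\best$ whose relations lie in $\Inv(\algB)$ and have arity at most $k$ has width $(2,k)$.
\end{theorem}

We derive this from a statement that requires less consistency. Call a system {\em strongly cycle consistent} if $R_e\subseteq R_p$ whenever the edge $e$ and the walk $p$ both lead from $x$ to $y$. This is a version, for pairs rather than single values, of the cycle consistency known from the finite case \cite{Kozik}.

\begin{theorem}\label{the:systems}
Every strongly cycle consistent system of algebras from $\var$ over a finite connected graph has a solution.
\end{theorem}

The number $2$ in Theorem~\ref{the:main} cannot be lowered. The graph $K_2$ is preserved by a majority operation, and every long enough odd cycle admits a $(1,k)$-strategy for it.

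Two natural ways of weakening the identities also fail. First, J\'onsson terms cannot be replaced by meet-semidistributivity. The relation $\{(x,y,z): x>y\text{ or }x>z\}$ on $\mathbb Q$ is preserved by the semilattice operation $\min$, and does not have bounded width by a theorem of Bodirsky and K\'ara \cite{BKara}. Second, idempotence cannot be dropped, even for CD(4). We show this with an indicator construction like the one used in \cite{BMOOPW} for quasi near-unanimity operations. It is not needed later.

\begin{observation}
There is an $\omega$-categorical digraph which does not have bounded width, but is preserved by operations $p_1,p_2,p_3$ such that
\begin{gather*}
p_1(x,x,y)\approx p_i(x,y,x)\approx p_3(y,x,x)\approx p_1(x,x,x)\quad(i=1,2,3),\\
p_1(x,y,y)\approx p_2(x,y,y),\qquad p_2(x,x,y)\approx p_3(x,x,y).
\end{gather*}
\end{observation}

\begin{proof}
Henson \cite{Henson} constructed an infinite set $\mathcal T$ of finite tournaments, none of which embeds in another. Let $\best$ be the countable homogeneous oriented graph into which exactly the countable $\mathcal T$-free oriented graphs embed. A member of $\mathcal T$ with more than $k$ vertices has no homomorphism to $\best$. By homogeneity, however, the embeddings of its subtournaments with at most $k$ vertices form a $(k-1,k)$-strategy.

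Take three copies of $\best^3$, one for each $p_i$, and identify triples as the identities require. We must map the resulting digraph $D$ to $\best$. Let $D_1$ be the set of classes meeting copy 1 or 2, and $D_3$ the set of those meeting copy 2 or 3. Send a class in $D_1$ to the first coordinate of any of its members in copy 1 or 2. This is well defined and preserves the edges coming from those copies. A triple of copy 3 whose class is in $D_1$ has a repeated entry and is sent to that entry, so the edges from copy 3 are preserved too. Symmetrically, $D_3$ maps to $\best$.

No vertex outside $D_1$ is equal or adjacent to a vertex outside $D_3$. Hence each loop, 2-cycle or tournament in $D$ lies in $D_1$ or in $D_3$, and maps to $\best$. So $D$ is a $\mathcal T$-free oriented graph, and it embeds in $\best$.
\end{proof}

Section~\ref{sec:structure} solves tame systems, and Section~\ref{sec:proof} reduces both theorems to that case.

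\section{The structure of systems}\label{sec:structure}

An {\em ideal subsystem} $Y$ of $Z$ is given by nonempty ideals $Y_x$ of the algebras $Z_x$ such that the restrictions of the edge relations to them remain subdirect.

\begin{observation}\label{ob:sub}
Let $Z$ be a system over a finite connected graph $G$, and let $E_x$ be an ideal of $Z_x$ for every $x$. Suppose that the set $F$ of solutions over $\cover$ with all values in these ideals is nonempty. Then the sets $Y_x=\{f(t):f\in F\}$, where $t$ is any vertex above $x$, form an ideal subsystem.
\end{observation}

\begin{proof}
Since $F$ is invariant under covering transformations, $Y_x$ does not depend on $t$, and subdirectness follows. Let $f,f'\in F$ and $a\in Z_x$. Choose a solution $g$ over $\cover$ with $g(t)=a$. Then $d_i(f,g,f')\in F$, so $Y_x$ is an ideal.
\end{proof}

Let $u$ and $v$ be lifts of the same walk $p$. We say that $u$ {\em switches to} $v$ if $p$ is a concatenation $q_1\cdots q_n$ in which every $q_i$ has a lift that agrees with $u$ at its first position and with $v$ at its last. The next lemma is the standard connectivity argument for J\'onsson ideals; compare \cite{Bnu,KKMM}.

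\begin{lemma}\label{le:switch}
Suppose that $(u_0,\dots,u_m)$ switches to $(v_0,\dots,v_m)$, and that $C_j$ is an ideal containing $u_j$ and $v_j$ for each $j$. Then the walk has a lift from $u_0$ to $v_m$ whose $j$th term lies in $C_j$ for each $j$.
\end{lemma}

\begin{proof}
Let $w_i$ be the given lift of $q_i$, and use $d_i(u,w_i,v)$ on $q_i$. These lifts stay in the ideals. By \eqref{eq:dj} the first starts at $u_0$, the last ends at $v_m$, and consecutive ones agree at their common position.
\end{proof}

We now show that a failure on a tree can be located on a single branch. Reductions from trees to paths in a similar spirit are used for finite algebras in \cite{Bnu,BKW}.

\begin{lemma}\label{le:branch}
Let $Z$ be a system over a finite tree with root $t_0$, and let $E_t$ be an ideal of $Z_t$ for every $t$. Consider the solutions on the subtree formed by $t$ and its descendants that have all their values in these ideals, and let $K_t$ be the set of their values at $t$.

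If $a\in Z_{t_0}\setminus K_{t_0}$, then some downward path $t_0,\dots,t_m$ has a lift $u$ such that
\begin{enumerate}
\item $u_0=a$ and $u_m\notin E_{t_m}$;
\item for no $i\leq m$ does $(u_i,\dots,u_m)$ switch to a lift $(v_i,\dots,v_m)$ with $v_j\in K_{t_j}$ for all $j\geq i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $K_t=E_t\cap\bigcap_s(K_s+R_{st})$, where $s$ ranges over the children of $t$. By Observation~\ref{ob:ideal} all the sets in this formula are ideals.

We construct vertices $t_j$ and nonempty sets $Q_j\subseteq Z_{t_j}$ disjoint from $K_{t_j}$, starting with $Q_0=\{a\}$. If $Q_j\cap E_{t_j}=\emptyset$, we stop and put $m=j$. Otherwise list the ideals in the formula for $K_{t_j}$, beginning with $E_{t_j}$. Let $C_j$ be the intersection of the longest initial part of the list whose intersection meets $Q_j$. This is not the whole list, so a next ideal $K_s+R_{st_j}$ exists. Put
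$$t_{j+1}=s,\qquad Q_{j+1}=(Q_j\cap C_j)+R_{t_js}.$$
Then $Q_{j+1}$ is nonempty by subdirectness, and disjoint from $K_s$ by the choice of $C_j$. The process stops because the tree is finite. Put $C_m=Z_{t_m}$.

The set $Q_m$ consists exactly of the last terms of those lifts that start at $a$ and stay in the ideals $C_j$. Any such lift $u$ satisfies (1). Suppose that it switches, from position $i$ on, to a lift $v$ as in (2). Since $K_{t_j}\subseteq C_j$, Lemma~\ref{le:switch} gives a lift from $u_i$ to $v_m$ inside the $C_j$. Preceding it by $u_0,\dots,u_i$ shows that $v_m\in Q_m\cap K_{t_m}$, a contradiction.
\end{proof}

The following lemma is our only means of closing cycles. A walk is {\em reduced} if it never traverses an edge and then immediately returns along the same edge. When $G$ is a single cycle, the lemma is a loop lemma and follows from results of Ol\v{s}\'ak \cite{Oconn}. Matching a term against a shifted copy of itself is an idea from his paper \cite{Olocal}; here the shift is replaced by the action of a free group.

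\begin{lemma}\label{le:mixing}
Let $Z$ be a system over a finite connected graph $G$, possibly with parallel edges. Suppose that for some $D\geq1$ the relation $R_p$ is full for every reduced walk $p$ of length $D$. Then $Z$ has a solution.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group of covering transformations of $\cover$. We look for a $\Gamma$-invariant solution over $\cover$. Free groups have left-invariant linear orders (see \cite{CR}). As $\Gamma$ acts freely, we can transfer such an order to each orbit of vertices and place the orbits one after another. This gives a $\Gamma$-invariant linear order on the vertices of $\cover$.

Put $L=nD$. For an ordered pair $s,t$ of adjacent vertices, the associated {\em cone} $J$ consists of the vertices at distance at most $L$ from $t$ whose path to $t$ avoids $s$. Its {\em root} is $t$, and its {\em rim} is the set of its vertices at distance exactly $L$ from $t$. A {\em state} consists of
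\begin{itemize}
\item a solution $f$ over $\cover$, and
\item for every cone $J$ and every element $a$ of the algebra at its root, a solution $f_{J,a}$ on $J$ which has value $a$ at the root and agrees with $f$ on the rim.
\end{itemize}

Every solution $f$ is part of a state. To see this, apply Lemma~\ref{le:branch} to $J$, with $E_t=\{f(t)\}$ on the rim and $E_t=Z_t$ elsewhere, so that $f(t)\in K_t$ for all $t$. If $f_{J,a}$ did not exist, the lift $u$ given by the lemma would end on the rim. Its path would split into $n$ reduced walks of length $D$, so $u$ would switch to the lift given by $f$, which is impossible.

The group $\Gamma$ acts on states. Since it acts freely on vertices, we can choose a state $(y^h,y^h_{J,a})$ for each vertex $h$ so that the state chosen for $\gamma h$ is the $\gamma$-translate of the one chosen for $h$.

We next define the {\em update at $h$} of a state $(f,f_{J,a})$. Write $|t|$ for the distance from $h$ to $t$. For $1\leq i\leq n$ define a solution $w_i$ over $\cover$ as follows. It equals $y^h$ where $|t|\leq3iL$, and $f$ where $|t|\geq(3i+1)L$. On each cone $J$ that points away from $h$ and has a root $t$ with $|t|=3iL$, it equals $f_{J,y^h(t)}$. These prescriptions agree where they overlap, and each edge is covered by one of them. Now put
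$$g_0=y^h,\qquad g_i=d_i(y^h,w_i,f)\quad(1\leq i\leq n),\qquad g_{n+1}=f,$$
and define zones
\begin{align*}
N_i&=\{t:(3i-2)L\leq|t|\leq(3i+3)L\}\qquad(0\leq i\leq n),\\
N_{n+1}&=\{t:|t|\geq(3n+1)L\}.
\end{align*}
Only consecutive zones meet. On $N_i\cap N_{i+1}$ we have $w_i=f$ if $i\geq1$, and $w_{i+1}=y^h$ if $i<n$. Hence $g_i=g_{i+1}$ there, by \eqref{eq:dj}. Let $f'$ be the function which equals $g_i$ on $N_i$. Every set of diameter at most $2L$ lies in a zone. This applies to edges, so $f'$ is a solution.

It also applies to cones. Given a cone $J$, take the least $i$ with $J\subseteq N_i$ and set
$$
f'_{J,a}=\begin{cases}
y^h_{J,a}&\text{if }i=0,\\
d_i(y^h_{J,a},\,w_i|_J,\,f_{J,a})&\text{if }1\leq i\leq n,\\
f_{J,a}&\text{if }i=n+1.
\end{cases}
$$
This solution agrees with $g_i$, and so with $f'$, on the rim. It has value $a$ at the root because $d_i(x,y,x)\approx x$. Thus $(f',f'_{J,a})$ is a state, and it is the result of the update.

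The {\em record} of a state at $t$ consists of $f(t)$ and all values $f_{J,a}(t)$ with $t\in J$. Inspection of the formulas gives three facts.
\begin{enumerate}
\item[(i)] The new record at $t$ is computed from the old record at $t$ alone. The rule depends only on $h$ and $t$, and is invariant under $\Gamma$.
\item[(ii)] If $h=t$, the new record does not depend on the old one, since every cone containing $t$ lies in $N_0$.
\item[(iii)] If the distance from $h$ to $t$ exceeds $\rho=(3n+3)L$, the record does not change, since $t$ lies only in $N_{n+1}$.
\end{enumerate}

For a vertex $t$, list in increasing order the finitely many $h\geq t$ within distance $\rho$ of $t$, and apply their rules in turn to a record at $t$. By (ii) the result does not depend on the initial record. Let $z(t)$ be the entry $f(t)$ of the result. The order and the rules are $\Gamma$-invariant, and hence so is $z$.

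Finally, let $s$ and $t$ be adjacent. Take any state and update it, in increasing order, at all the vertices within distance $\rho$ of $s$ or of $t$. By (i)--(iii), the solution in the resulting state has values $z(s)$ and $z(t)$ at $s$ and $t$. So $z$ is a solution over $\cover$. Being invariant, it defines a solution over $G$.
\end{proof}

From now on $G$ is a finite connected graph. A nonempty set $U$ of vertices is {\em connected} if it induces a connected subgraph. The {\em $U$-graph} of a system $Z$ has as vertex set the disjoint union of the $Z_x$ with $x\in U$. Its edges are the pairs in the relations $R_e$, for the edges $e$ inside $U$. Its connected components are called {\em $U$-components}. If $U$ is connected, each of them meets every $Z_x$ with $x\in U$.

\begin{definition}
Let $U$ be connected and $M\geq1$. A walk is {\em $(U,M)$-rich} if it is a concatenation of $M$ walks, each with vertex set exactly $U$. A system $Z$ is {\em $U$-tame} if there is an $M$ such that, for every $(U,M)$-rich walk $p$ from $x$ to $y$, the relation $R_p$ contains all pairs in $Z_x\times Z_y$ that lie in a common $U$-component. It is {\em tame} if it is $U$-tame for all connected $U$.
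\end{definition}

A walk inside $U$ that has a $(U,M)$-rich subwalk is itself $(U,M)$-rich, and any two vertices of $U$ are joined by a $(U,M)$-rich walk. So in a $U$-tame system the $U$-components have bounded diameter, and lying in a common $U$-component is a first-order property. The definition says that $R_q\subseteq R_p$ whenever $p$ is $(U,M)$-rich and $q$ is a walk inside $U$ with the same ends. Therefore an ultrapower of a $U$-tame system is $U$-tame, and it has a single $U$-component exactly when the original does. Every system is $U$-tame when $|U|=1$.

\begin{lemma}\label{le:inherit}
Let $Y$ be an ideal subsystem of $Z$. Suppose that any two elements of $Y$ in a common $U$-component of $Z$ are joined by a lift in $Z$ of every $(U,M)$-rich walk between their vertices. Then they are joined by a lift in $Y$ of every $(U,nM)$-rich walk between their vertices.
\end{lemma}

\begin{proof}
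Given such elements $a,b$ and such a walk, choose lifts $u$ and $v$ in $Y$, with $u$ starting at $a$ and $v$ ending at $b$. All their terms lie in one $U$-component. Cutting the walk into $n$ walks that are $(U,M)$-rich shows that $u$ switches to $v$ in $Z$. Now apply Lemma~\ref{le:switch}.
\end{proof}

\begin{lemma}\label{le:tame}
Every tame system over $G$ has a solution.
\end{lemma}

\begin{proof}
Call a connected set $U$ {\em split} if there is more than one $U$-component. We use induction on the number of split sets. If there are none, every $Z_x$ is a singleton and these elements form a solution.

Otherwise let $W$ be a maximal split set, and let $M$ witness tameness for all $U$. Passing to an ultrapower, we may assume that $Z$ is $\aleph_1$-saturated. Fix $x_0\in W$. The $W$-components partition $Z_{x_0}$ into the classes of a congruence, namely $R_p$ for a closed $(W,M)$-rich walk $p$ at $x_0$. This makes the set $C$ of $W$-components an algebra in $\var$. For each $x\in W$ the natural map $Z_x\to C$ is onto. It is a homomorphism, because $R_q$ is a subdirect subalgebra for a walk $q$ inside $W$ from $x$ to $x_0$.

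\smallskip
{\em Claim.} Every finite subtree $T$ of $\cover$ has a solution whose values at the vertices above $W$ lie in a single $W$-component.

\smallskip
The vertices of $T$ above $W$ induce a forest. Let $T_1,\dots,T_k$ be its components. The values of a solution on $T_i$ lie in one $W$-component, so we may assume $k\geq2$. If $P$ is the algebra of solutions on $T$, we obtain surjective homomorphisms $\kappa_1,\dots,\kappa_k:P\to C$. Form a system over a graph with two vertices, carrying $P$ and $C$, and $k$ parallel edges, carrying the graphs of the $\kappa_i$. A solution of this system proves the claim, so it is enough to check the hypothesis of Lemma~\ref{le:mixing}.

Let $N=M^{|G|}$, where $|G|$ is the number of vertices. A reduced walk of length $2N+1$ in the new graph has a subwalk $\sigma$ of length $2N$ from $C$ to $C$. For $1\leq l\leq N$, the walk $\sigma$ enters $P$ by an edge $i_l$ and leaves by an edge $j_l\neq i_l$. Let $q_l$ be the image in $G$ of a path in $T$ from $T_{i_l}$ to $T_{j_l}$. It visits a vertex outside $W$. Choose walks $q'_l$ with vertex set $W$ so that
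$$p=(q_1q'_1)(q_2q'_2)\cdots(q_Nq'_N)$$
is a walk. A lift of $q_l$ extends to an element of $P$, and a lift of $q'_l$ stays in one $W$-component. So a lift of $p$ from $a$ to $b$ yields a lift of $\sigma$ from the component of $a$ to that of $b$. It suffices to show that $R_p$ is full.

We show by induction on $s$ that if $M^s$ consecutive factors $q_lq'_l$ together visit at most $s$ vertices, then they contain a $(U,M)$-rich subwalk for some $U\supsetneq W$. For $s=1$ this is vacuous. For larger $s$, divide the factors into $M$ consecutive groups of $M^{s-1}$. Either all groups have the same vertex set, and we are done, or one of them visits at most $s-1$ vertices, and the induction hypothesis applies.

Taking $s=|G|$ we find such a subwalk in $p$. By the maximality of $W$, the set $U$ is not split. So the relation of this subwalk is full, and hence $R_p$ is full. This proves the claim.

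\smallskip
By the claim and saturation, there are a $W$-component $\Omega$ and a solution over $\cover$ whose values above $W$ all lie in $\Omega$. For $x\in W$ put $E_x=\Omega\cap Z_x$. This set has the form $\{a\}+R_p$ for a rich walk $p$, so it is an ideal. For $x\notin W$ put $E_x=Z_x$. Observation~\ref{ob:sub} gives an ideal subsystem $Y$ with $Y_x\subseteq E_x$.

By Lemma~\ref{le:inherit}, the system $Y$ is tame, and its $U$-components are the nonempty intersections of $Y$ with those of $Z$. Thus every set that is split in $Y$ is split in $Z$, while $W$ is not split in $Y$. By induction $Y$ has a solution, and this is a solution of $Z$.
\end{proof}

\section{Proof of Theorem~\ref{the:main}}\label{sec:proof}

A {\em map} $\pi:Z\to X$ of systems over $G$ is a family of homomorphisms $Z_x\to X_x$ that preserves the edge relations. It carries solutions to solutions. Our aim is to map a tame system to an iterated ultrapower of a given strongly cycle consistent one. We shall achieve tameness for one connected set at a time, while keeping a weaker property for the sets not yet treated.

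Fix a map $\pi:Z\to X$. For elements $a,b$ of $Z$ at vertices of $U$, let $\delta_U(a,b)$ be the distance, possibly infinite, between $\pi(a)$ and $\pi(b)$ in the $U$-graph of $X$. It obeys the triangle inequality, and it can only decrease when $U$ grows.

The {\em displacement} of a lift $(u_0,\dots,u_m)$ of a walk $q$ is $\delta_{V(q)}(u_0,u_m)$. Thus it is measured using only the vertices that $q$ visits. A lift of $p$ is {\em $r$-slow} if its restriction to every subwalk $q$ has displacement at most $r$. It is {\em almost $r$-slow} if this holds for all subwalks $q$ with $V(q)\neq V(p)$.

\begin{definition}
Let $U$ be connected. The map $\pi$ is {\em $U$-flexible} if there is a constant $r$ with the following property. For every $\lambda\in\mathbb N$ there is an $M$ such that, whenever $p$ is a $(U,M)$-rich walk from $x$ to $y$, and $a\in Z_x$ and $b\in Z_y$ satisfy $\delta_U(a,b)\leq\lambda$, the walk $p$ has an almost $r$-slow lift in $Z$ from $a$ to $b$.
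\end{definition}

It is essential that $r$ does not depend on $\lambda$. For fixed $r$, $\lambda$ and $p$ the requirement is a first-order sentence about $(Z,X,\pi)$. So flexibility passes to ultrapowers.

\begin{lemma}\label{le:start}
If $X$ is strongly cycle consistent, then the identity map of $X$ is $U$-flexible for every connected $U$.
\end{lemma}

\begin{proof}
Call $(a,b)\in X_x\times X_y$ {\em robust} if it lies in $R_p$ for every walk $p$ from $x$ to $y$. The pairs in the edge relations are robust by assumption. So is every pair $(a,a)$: given a nontrivial closed walk, move from $a$ along its first edge to some $b$, and use the robustness of $(b,a)$.

We first find numbers $r_s$ such that, if $(a,b)\in X_x\times X_y$ is robust and $p$ is a walk from $x$ to $y$ with $|V(p)|\leq s$, then $p$ has an $r_s$-slow lift from $a$ to $b$. We may take $r_1=0$. Let $s\geq2$.

Suppose to begin with that $x$ occurs in $p$ only at the first position and possibly at the last. Write $p=e_1\ell_1\cdots e_m\ell_m$, where $e_i$ is an edge and $\ell_i$ is the closed walk, possibly trivial, that runs from the end of $e_i$ to the last visit of $p$ to that vertex. The ends of the $e_i$ are distinct, so $m\leq s$. Each $\ell_i$ is trivial or avoids $x$, so it has fewer than $s$ vertices. Lift $e_1\cdots e_m$ from $a$ to $b$. Then insert for each $\ell_i$ an $r_{s-1}$-slow lift that starts and ends at the value already chosen. A subwalk of $p$ consists of at most $s$ edges $e_i$, at most two parts of walks $\ell_i$, and whole walks $\ell_i$, which return to their initial values. So the lift is $(2r_{s-1}+s)$-slow.

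For a general $p$, cut it at its visits to $x$. Lift the last piece from $a$ to $b$ and all other pieces from $a$ to $a$, as above. At most two pieces contribute to the displacement along a subwalk, so $r_s=2(2r_{s-1}+s)$ will do.

Now let $\delta_U(a,b)\leq\lambda$, where we may assume $\lambda\geq1$. There is a sequence $a=a_0,\dots,a_\lambda=b$ of elements at vertices $x_0,\dots,x_\lambda\in U$ in which consecutive pairs are robust. Let $p$ be a $(U,2\lambda)$-rich walk from $x_0$ to $x_\lambda$. For $0<i<\lambda$, cut $p$ at a visit to $x_i$ inside its factor number $2i$. This gives $\lambda$ pieces, each with vertex set $U$. Give the $i$th piece an $r_{|G|}$-slow lift from $a_{i-1}$ to $a_i$. A subwalk that misses a vertex of $U$ contains no whole piece, so it lies within two consecutive pieces. The resulting lift is therefore almost $2r_{|G|}$-slow.
\end{proof}

Let $\fam$ be a family of connected sets that contains all singletons and is closed under taking connected subsets. We call $\pi:Z\to X$ {\em $\fam$-good} if $Z$ is $U$-tame for every $U\in\fam$, and $\pi$ is $U$-flexible for every connected $U\notin\fam$.

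\begin{lemma}\label{le:step}
Let $\pi:Z\to X$ be $\fam$-good, with $Z$ being $\aleph_1$-saturated, and let $W$ be a minimal connected set outside $\fam$. Then there is a map $Z'\to Z$ whose composition with $\pi$ is $(\fam\cup\{W\})$-good.
\end{lemma}

\begin{proof}
We shall attach a centre to each value at a vertex of $W$. A lift will have to stay within a bounded distance of its centre for as long as its walk stays in $W$.

Choose $r$ so large that it is a flexibility constant for every connected $U\notin\fam$, and that every lift in $Z$ of a walk with vertex set in $\fam$ has displacement at most $r$. The latter is possible by tameness. We have the following estimate.
\begin{equation}\label{eq:drift}
\parbox{0.85\textwidth}{If a walk inside $W$ is not $(W,M)$-rich, then each of its lifts $u$ satisfies $\delta_W(u_0,u_j)\leq M(r+1)$ for all $j$.}
\end{equation}
Indeed, from the part of the walk up to position $j$, repeatedly remove the shortest initial segment with vertex set $W$. This can be done fewer than $M$ times. Each segment is a walk with vertex set in $\fam$ followed by one edge, and the remainder has its vertex set in $\fam$.

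\smallskip
{\em Step 1: the constants.} Let $M(\lambda)$ be the number that $W$-flexibility provides for $\lambda$. Put
$$M_0=M(2|W|),\qquad s=|W|+2M_0(r+1),\qquad D_0=s+1,$$
and for $1\leq i\leq n$ put
$$M_i=\max\{M_0,\,M(D_{i-1}+s)\},\qquad D_i=D_{i-1}+M_i(r+1)+1.$$
Fix $x_0\in W$. For each $x\in W$ fix a $(W,M(D_n))$-rich walk $p_x$ from $x_0$ to $x$, and let $\ell$ bound the lengths of these walks. For $c\in Z_{x_0}$ define the ideal $E^c_x=\{c\}+R_{p_x}$. Then for all $a\in Z_x$,
\begin{equation}\label{eq:ball}
\delta_W(c,a)\leq D_n\ \Longrightarrow\ a\in E^c_x\ \Longrightarrow\ \delta_W(c,a)\leq\ell.
\end{equation}
We say that $a$ is {\em near} $c$ if $\delta_W(c,a)\leq s$.

Every $(W,M_0)$-rich walk has a lift all of whose terms are near $c$. To see this, choose $c_x\in Z_x$ with $\delta_W(c,c_x)\leq|W|$ for each $x\in W$. Cut the walk into as many $(W,M_0)$-rich pieces as possible, so that no piece is $(W,2M_0)$-rich. By flexibility, each piece has a lift whose ends are among the $c_x$. By \eqref{eq:drift} all terms of these lifts are near $c$.

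\smallskip
{\em Step 2: bounded solutions on trees.} Fix $c$, and let $\widetilde W$ be the universal cover of the subgraph induced by $W$. We claim that for every finite rooted subtree $T$ of $\widetilde W$, each value $a$ at the root that is near $c$ extends to a solution on $T$ with values in the ideals $E^c_x$.

We use induction on the size of $T$. Suppose that $a$ does not extend, and take the path $t_0,\dots,t_m$ and the lift $u$ given by Lemma~\ref{le:branch}. By \eqref{eq:ball} we have $\delta_W(c,u_m)>D_n$. In particular $m\geq1$, and $\delta_W(c,u_1)\leq D_0$. Let $q$ be the image in $G$ of the path $t_1,\dots,t_m$.

We cut consecutive segments $q_1,\dots,q_n$ from the beginning of $q$, taking for $q_i$ the shortest $(W,M_i)$-rich initial segment of what remains. Suppose that $u$ is within $D_{i-1}$ of $c$ at the position where $q_i$ is to start. Then $q_i$ exists, since otherwise \eqref{eq:drift} would give $\delta_W(c,u_m)\leq D_n$. Applying \eqref{eq:drift} to $q_i$ without its last edge shows that $u$ is within $D_i$ of $c$ at the end of $q_i$. So all $n$ segments exist. We append the rest of $q$ to $q_n$.

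By Step 1, the walk $q$ has a lift $(v_1,\dots,v_m)$ whose terms are near $c$. The induction hypothesis gives $v_j\in K_{t_j}$ for all $j\geq1$. The value of $u$ at the start of $q_i$ and the value of $v$ at its end are within $D_{i-1}+s$ of each other, so a lift of $q_i$ joins them. Hence $(u_1,\dots,u_m)$ switches to $v$. This contradicts Lemma~\ref{le:branch} and proves the claim.

By saturation the claim also holds with $\widetilde W$ in place of $T$. Applying Observation~\ref{ob:sub} to the ideals $E^c_x$ gives an ideal subsystem $Y^c$ of the restriction of $Z$ to $W$. Each $Y^c_x$ lies in $E^c_x$ and contains all elements of $Z_x$ that are near $c$.

\smallskip
{\em Step 3: the new system.} Put $Z'_x=Z_x$ for $x\notin W$, and
$$Z'_x=\{(a,c):c\in Z_{x_0},\ a\in Y^c_x\}\qquad\text{for }x\in W.$$
The latter is a subalgebra of $Z_x\times Z_{x_0}$. Indeed, let $f_1,f_2,f_3$ be solutions over $\widetilde W$ with values in the ideals belonging to centres $c,c',c''$, respectively. Since the relations $R_{p_y}$ are subalgebras, the values of $d_i(f_1,f_2,f_3)$ lie in the ideals belonging to $d_i(c,c',c'')$.

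Let $Z'\to Z$ forget the centres. Two elements of $Z'$ are related along an edge if their images are related in $Z$ and, when the edge lies inside $W$, their centres are equal. These relations are subalgebras. Inside $W$ they are subdirect because each $Y^c$ is a subsystem. The others are subdirect because every $a\in Z_x$ with $x\in W$ satisfies $\delta_W(c,a)\leq|W|$ for some $c$, so that $Z'_x\to Z_x$ is onto. Thus $Z'$ is a system. We measure distances in it through the composite map to $X$.

\smallskip
{\em Step 4: connected sets $U\subseteq W$.} Over $W$, the system $Z'$ is the disjoint union of the systems $Y^c$. Each $Y^c$ satisfies the hypothesis of Lemma~\ref{le:inherit}, with an $M$ that does not depend on $c$. For $U\neq W$ this holds because $U\in\fam$. For $U=W$ we can take $M=M(2\ell)$, by \eqref{eq:ball}. Hence $Z'$ is $U$-tame for every connected $U\subseteq W$. In particular, some number $r'$ bounds the displacement of all lifts in $Z'$ of walks inside $W$.

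\smallskip
{\em Step 5: connected sets $U\not\subseteq W$.} We must prove tameness if $U\in\fam$, and flexibility otherwise. Let $p$ be a $(U,M+2)$-rich walk, with $M$ to be specified, and let $a',b'$ be elements of $Z'$ at its ends. Write $p=p^-p^0p^+$, where $p^0$ runs from the first position of $p$ outside $W$ to the last such position. Then $p^0$ is $(U,M)$-rich. Choose in $Z'$ any lift of $p^-$ starting at $a'$ and any lift of $p^+$ ending at $b'$. Both are $(r'+1)$-slow. They provide elements $a,b$ of $Z$ at the ends of $p^0$.

Suppose that $U\in\fam$ and that $a',b'$ lie in a common $U$-component of $Z'$. Then $a,b$ lie in a common $U$-component of $Z$. If $M$ witnesses the $U$-tameness of $Z$, then $p^0$ has a lift $u$ in $Z$ from $a$ to $b$. It is $r$-slow, because all subwalks of $p^0$ have their vertex sets in $\fam$.

Suppose instead that $U\notin\fam$ and $\delta_U(a',b')\leq\lambda$. Then $\delta_U(a,b)\leq\lambda+2r'+2$. If $M$ is the number that $U$-flexibility provides for this distance, then $p^0$ has an almost $r$-slow lift $u$ in $Z$ from $a$ to $b$.

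In both cases $u$ has displacement at most $r$ on every subwalk inside $W$, since $U\not\subseteq W$. For each maximal subwalk of $p^0$ inside $W$, choose a centre $c$ within $|W|$ of the first value of $u$ on it. All values of $u$ on this subwalk are within $|W|+r\leq s$ of $c$, so they lie in $Y^c$. Attaching these centres turns $u$ into a lift in $Z'$.

Together with the lifts of $p^-$ and $p^+$, this gives a lift of $p$ from $a'$ to $b'$. In the first case it shows that $Z'$ is $U$-tame. In the second case the lift is almost $(r+2r'+2)$-slow. This constant does not depend on $\lambda$, so the composite map is $U$-flexible.
\end{proof}

We can now prove both theorems.

\begin{proof}[Proof of Theorem~\ref{the:systems}]
Let $X$ be strongly cycle consistent. By Lemma~\ref{le:start}, its identity map is $\fam$-good for the family $\fam$ of singletons. Given a $\fam$-good map, we replace it, together with both of its systems, by an ultrapower. The new map is still $\fam$-good, and Lemma~\ref{le:step} lets us add one more connected set to $\fam$.

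After finitely many steps we have a tame system that maps to an iterated ultrapower of $X$. By Lemma~\ref{le:tame} the tame system has a solution. Hence so does the iterated ultrapower, and therefore so does $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Choose term operations of $\algB$ that satisfy \eqref{eq:dj}. They make $B$ a member of $\var$ and preserve the relations of $\best$. Let $H$ be a $(2,k)$-strategy for $\aest$ and $\best$, where we may assume $A\neq\emptyset$.

For $S\subseteq A$ with $1\leq|S|\leq k$, let $X_S$ be the subalgebra of $B^S$ generated by the members of $H$ with domain $S$. It is nonempty and consists of partial homomorphisms. For nonempty $I\subseteq S$, restriction maps $X_S$ into $X_I$. It is onto when $|I|\leq2$, because it is then onto on the generators.

Let $G$ have these sets $S$ as vertices, with an edge between $S$ and $\{x\}$ whenever $x\in S$ and $|S|\geq2$. This graph is connected. The algebras $X_S$ and the graphs of the restriction maps form a system $X$ over $G$. We check that it is strongly cycle consistent.

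First let $h\in X_{\{x,y\}}$, where $x=y$ is allowed. We show by induction on the length that every walk from $\{x\}$ to $\{y\}$ has a lift from $h|_{\{x\}}$ to $h|_{\{y\}}$. This is clear for the trivial walk. Any other walk begins with $\{x\},S,\{z\}$ for some $S$ and $z$. Extend $h$ to $h'\in X_{\{x,y,z\}}$, and extend $h'|_{\{x,z\}}$ to a member of $X_S$. This lifts the first two edges, and the induction hypothesis for $h'|_{\{z,y\}}$ lifts the rest.

Now let $|S|\geq2$, $y\in S$ and $g\in X_S$. A walk from $S$ to $\{y\}$ first moves to some $\{x\}$ with $x\in S$. Applying the previous paragraph to $g|_{\{x,y\}}$ gives a lift of this walk from $g$ to $g|_{\{y\}}$. Walks from $\{y\}$ to $S$ are handled by reversing them.

By Theorem~\ref{the:systems}, the system $X$ has a solution. Its values at the singletons define a mapping $A\to B$ whose restriction to each $S$ lies in $X_S$. Every tuple in a relation of $\aest$ has at most $k$ entries, so this mapping is a homomorphism from $\aest$ to $\best$.
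\end{proof}

\end{document}
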